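\documentclass[11pt]{article}
\usepackage{latexsym,amsmath,amssymb,fullpage}

\newcommand{\nums}{{\mathbb N}}
\newcommand{\nonneg}{{[0,\infty)}}
\newcommand{\two}{{\{0,1\}}}
\newcommand{\strs}{{\two^*}}
\newcommand{\seqs}{{\bf C}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\rs}{{\upharpoonright}}
\newcommand{\map}[3]{{{#1}\colon{#2}\rightarrow{#3}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{myproof}[1][Proof]{\noindent{\bf #1.}}{\hfill $\Box$\bigskip}

\title{A single constructive gale almost surely predicts every
computable measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We construct a lower semicomputable finite measure on the Cantor
space, or equivalently a constructive gale, whose forecasts converge
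almost surely to those of any computable probability measure that
generates the data.  The convergence holds in total variation over
every computable horizon.  Universal prediction with a semicomputable
prior therefore does not require a semimeasure, provided the total
mass may be noncomputable.  For any fixed $\delta>0$, the measure can
be chosen to have logarithmic regret at most $(1+\delta)\beta(n)+O(1)$
against each computable probability measure, where $\beta$ is the
inverse busy beaver function.  We also show that no lower
semicomputable finite measure achieves a coefficient below $1$, or
convergence over an infinite horizon, for all computable sources.
\end{abstract}

\section{Introduction}

Betting strategies that can be approximated from below come in two
kinds.  Martingales and gales satisfy an exact fairness equation,
while supermartingales and supergales may discard capital.  Schnorr
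showed that the two kinds define the same random sequences
\cite{Schnorr}.  Lutz based constructive dimension on supergales,
because there is an optimal one, and asked whether gales would serve
as well \cite{Lutz}.  Hitchcock proved that they do for the uniform
measure \cite{Hitchcock:gales}, and Fenner proved it for all
well-balanced computable measures \cite{Fenner}.

These theorems compare the capital that strategies earn.  One can also
compare the bets they place.  The share of its capital that a gale
stakes on a bit is a forecast of that bit \cite{Hitchcock:loss}.  In
these terms, Solomonoff's theorem on inductive inference
\cite{Solomonoff} says that the optimal constructive supergale learns
every computable source: with probability one, its forecasts converge
to the true conditional probabilities.  We ask whether a constructive
\emph{gale} can do the same.

There are two reasons to doubt it.  First, no computable forecaster
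learns every computable source, by Putnam's diagonal argument
\cite{Putnam}, and a lower semicomputable probability measure is
computable.  The theory of universal prediction has accordingly used
either lower semicomputable semimeasures, which are not additive, or
their normalizations, which are not lower semicomputable
\cite{Hutter,HutterMuchnik,Sterkenburg}.  Constructive gales are not
covered by this argument, since their initial capital need not be
computable and has no effect on their forecasts.  Second, Solomonoff's
proof rests on domination of the source up to a constant factor.  There
is no optimal constructive martingale \cite{DGL}, and in fact none
dominates all computable ones.  The technique of
\cite{Fenner,Hitchcock:gales} gives domination up to a factor that
tends to zero.  Ryabko and Hutter showed that a sufficiently slowly
vanishing factor yields correct forecasts on average over time, but
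that no vanishing factor by itself yields convergence
\cite{RyabkoHutter}.

In this paper we show that one constructive gale nevertheless learns
every computable source (Theorem~\ref{thm:main}).  Almost surely its
forecasts become correct for the next bit, and even for the whole block
of the next $f(n)$ bits, for all computable $f$ at once.  The same
betting rule also yields the equivalence theorem of \cite{Fenner}.  We
then determine the cost of exact fairness.  The expected cumulative
Kullback--Leibler error of Solomonoff's predictor is bounded.  For a
gale it can be held to $(1+\delta)\beta(n)+O(1)$, for any $\delta>0$
fixed in advance, where $\beta$ grows more slowly than every unbounded
nondecreasing computable function.  Conversely, every constructive gale
incurs $(1-o(1))\beta(n)$ on some computable source
(Theorem~\ref{thm:lower}).

The closest earlier construction is the non-universal semimeasure of
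Hutter and Muchnik \cite{HutterMuchnik}.  From it we take the use of
partially defined measures with rapidly decreasing weights, and the use
of Hellinger-type sums as randomness tests, which goes back to Vovk
\cite{Vovk}.  Their semimeasure converges on every Martin-L\"of random
sequence.  Our proof covers only those random sequences that satisfy an
additional condition, which holds almost surely.  We do not know
whether some gale can dispense with it.

\section{Preliminaries}

Our notation for gales follows \cite{Fenner,Lutz}.  Standard facts
about randomness and complexity can be found in \cite{DH,SUV}.  We
write $\strs$ for the finite binary strings, $\lambda$ for the empty
string, $\seqs$ for the Cantor space, and $x\rs n$ for the prefix of $x$
of length $n$.  Logarithms are binary.  A real function on $\strs$ is
\emph{constructive} if it is lower semicomputable.

A \emph{semimeasure} is a function $\map{\rho}{\strs}{\nonneg}$ with
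$\rho(w)\geq\rho(w0)+\rho(w1)$ for all $w$.  It is a \emph{measure} if
equality always holds, and we then identify it with a finite Borel
measure on $\seqs$.  A \emph{probability measure} also has
$\rho(\lambda)=1$.  We call $\rho$ \emph{positive} if it never
vanishes on a string.  The uniform measure is $\mu(w)=2^{-|w|}$.  When
$\rho(w)>0$ we put $\rho(u\mid w)=\rho(wu)/\rho(w)$.  These
\emph{forecasts} do not change when $\rho$ is multiplied by a positive
constant.

For a positive probability measure $\sigma$ and $s\geq0$, a function
$d$ is a \emph{$\sigma$-$s$-gale} if $\rho(w)=d(w)\sigma(w)^s$ is a
measure, and a \emph{$\sigma$-$s$-supergale} if $\rho$ is a
semimeasure.  After seeing $w$, the strategy $d$ stakes the share
$\rho(b\mid w)$ of its capital on the bit $b$.  If $\sigma$ and $s$ are
computable, then $d$ is constructive iff $\rho$ is.  We may therefore
work with measures in place of gales.  A positive computable $\sigma$
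is \emph{well-balanced} if $\sigma(w)=O(\alpha^{|w|})$ for some
$\alpha<1$ \cite{Fenner}.

Let $M$ be Levin's optimal constructive semimeasure \cite{ZL}.  Thus
$M(\lambda)\leq1$, and $\rho=O(M)$ for every constructive semimeasure
$\rho$.  The \emph{truncation} $\rho^{(N)}$ of a semimeasure $\rho$ is
the measure that agrees with $\rho$ on strings of length $N$ and splits
its mass evenly from there on.  Note that $\rho^{(N)}(w)\leq\rho(w)$
for $|w|\leq N$.

Let $\nu$ be a computable probability measure.  A sequence $z$ is
\emph{$\nu$-random}, in the sense of Martin-L\"of, iff $T(z)<\infty$
for every lower semicomputable $\map{T}{\seqs}{[0,\infty]}$ with
$\int T\,d\nu<\infty$.  For such $z$ we have $\nu(z\rs n)>0$ for all $n$,
and $M(z\rs n)=O(\nu(z\rs n))$.

We write $K$ for prefix complexity and $K^z$ for prefix complexity
relative to $z$.  By the coding theorem, if $\map{W}{\nums}{\nonneg}$
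is summable and lower semicomputable relative to $z$, then
$W(i)=O(2^{-K^z(i)})$.  Chaitin's $\Omega\in(0,1)$ is a lower
semicomputable real whose binary expansion is $\mu$-random.  The
\emph{inverse busy beaver function} is
\[ \beta(n)=\min_{t\geq n}K(t). \]
It is nondecreasing and unbounded.  For every computable
$\map{f}{\nums}{\nums}$ we have $\beta(f(n))\leq\beta(n)+O(1)$, and if
$f$ is nondecreasing and unbounded, then $\beta(n)=O(\log f(n))$.  In
particular $\beta(n)=O(\log\log n)$.

\begin{definition}
A \emph{horizon} is a strictly increasing computable function
$\map{g}{\nums}{\nums}$ with $g(n)>n$ for all $n$.  For measures
$\rho,\nu$ and a string $w$ with $\rho(w),\nu(w)>0$, let
\[ \Delta_g(\rho,\nu\mid w)=\frac12\sum_{u\;\colon\;|wu|=g(|w|)}
\bigl|\rho(u\mid w)-\nu(u\mid w)\bigr|. \]
\end{definition}

This is the total variation distance between the two forecasts of
everything up to time $g(|w|)$.  It is at most $1$ and is monotone in
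$g$, and every computable function is bounded by a horizon.  It is also
convex: if $\rho=\sum_c\rho_c$ is a sum of positive measures, then
\begin{equation}\label{eqn:convex}
\rho(w)\,\Delta_g(\rho,\nu\mid w)\leq
\sum_c\rho_c(w)\,\Delta_g(\rho_c,\nu\mid w).
\end{equation}

The theorem that we want to match is the following.

\begin{theorem}[Solomonoff \cite{Solomonoff}]\label{thm:solomonoff}
Let $\nu$ be a computable probability measure.  For $\nu$-almost every
$z$ and each bit $b$, we have
$M(b\mid z\rs n)-\nu(b\mid z\rs n)\rightarrow0$.
\end{theorem}

We will use two classical inequalities.  \emph{Ville's inequality} says
that a nonnegative supermartingale starting at $1$ ever reaches $x>0$
with probability at most $1/x$.  \emph{Azuma's inequality} says that if
$|X_j|\leq1$ and each $X_j$ has conditional mean at most $0$ given the
past, then $\Pr[X_1+\cdots+X_J\geq x]\leq\exp(-x^2/(2J))$ for $x>0$.

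\section{Main Result}

Can $M$ be replaced in Theorem~\ref{thm:solomonoff} by a constructive
measure?  A semimeasure can wait for the program of a source to produce
its next forecast.  A measure cannot: any mass that it assigns to a
string must be passed on to longer strings, even if the program never
answers.  Our measure will be a sum of components, each of which follows
some programs for a finite time and then stops.  The stopped components
make wrong forecasts, and we must keep them from ever regaining a
noticeable share of the mass.  We can do this along random sequences of
the following kind.

\begin{definition}
A sequence $z\in\seqs$ is \emph{tame} if $K^z(\Omega\rs k)\geq k-o(k)$.
\end{definition}

By \cite{Mayordomo}, this says that $\Omega$ has constructive dimension
one relative to $z$.  Every sequence that is low for $\Omega$ in the
sense of \cite{NST} is tame, and in particular every computable
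sequence is.

\begin{theorem}\label{thm:main}
For every $\delta>0$ there is a positive constructive measure $\xi$
with the following properties.
\begin{enumerate}
\item For every computable probability measure $\nu$, every tame
$\nu$-random sequence $z$, and every horizon $g$,
\[ \lim_{n\rightarrow\infty}\Delta_g(\xi,\nu\mid z\rs n)=0. \]
In particular, for $\nu$-almost every $z$ this holds for all horizons.
\item For every computable probability measure $\nu$ there is a $c>0$
such that for all $w\in\strs$,
\[ \xi(w)\geq c\,2^{-(1+\delta)\beta(|w|)}\nu(w). \]
\item For all $w\in\strs$, $\xi(w)\geq M(w)/(|w|+1)^3$.
\end{enumerate}
\end{theorem}

Property 3 alone is a routine variant of the constructions in
\cite{Fenner,Hitchcock:gales}.  We include it to show that one measure
serves both for dimension and for prediction.

The proof has three ingredients.  First, if components have prior
weights $2^{-p'K(t)}$ with $p'>1$, then those that are wrong at time $n$
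have total mass at most about $2^{-p'\beta(n)}$ relative to the source,
whatever they do (Lemma~\ref{lem:wrong}).  Second, a component that
knows the source can move nearly all of its mass to a set that the
source avoids, by steps too small and too sparse to spoil any forecast
(Lemma~\ref{lem:fade}).  It does this before it stops.  Third, we let
the exponent in the prior weight depend on the set of programs followed.
Apart from a harmless remainder, all components that do not know the
source will then have exponents bounded away from the smaller exponent
of some family that does.

The first lemma collects consequences of standard arguments about
$\Omega$; compare \cite{BS,NST}.

\begin{lemma}\label{lem:tame}
Let $0<\gamma<1$.
\begin{enumerate}
\item If $\alpha_0\leq\alpha_1\leq\cdots$ is a computable sequence of
rationals with finite limit $\alpha$, then
$\alpha-\alpha_n\leq2^{-\lceil\gamma\beta(n)\rceil}$ for all large $n$.
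\item If $z$ is tame, then $K^z(n)\geq\gamma\beta(n)$ for all large $n$.
\item For every computable probability measure $\nu$, $\nu$-almost
every sequence is tame.
\end{enumerate}
\end{lemma}

\begin{myproof}
(1) Let $k=\lceil\gamma\beta(n)\rceil$ and suppose
$\alpha-\alpha_n>2^{-k}$.  Let $j$ be the largest integer with
$j2^{-k}<\alpha$.  Then $j2^{-k}>\alpha_n$, so the least $t$ with
$\alpha_t>j2^{-k}$ exceeds $n$.  It can be computed from $k$ and $j$,
whence $\beta(n)\leq K(t)\leq k+O(\log k)$.  This is false for large
$n$.

(2) Take $\gamma<\gamma'<1$ and $k=\lceil\gamma'\beta(n)\rceil$.  Let
$\Omega_n$ be a computable increasing rational approximation to
$\Omega$.  By (1), for large $n$ the integer
$\lfloor2^k\Omega\rfloor-\lfloor2^k\Omega_n\rfloor$ is $0$ or $1$.
Hence $k-o(k)\leq K^z(\Omega\rs k)\leq K^z(n)+O(\log k)$.

(3) Let $T(z,y)=\sum_k2^{k-K^z(y\rs k)}$.  For each $z$ we have
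$\int T(z,y)\,d\mu(y)=\sum_w2^{-K^z(w)}\leq1$.  So
$y\mapsto\int T(z,y)\,d\nu(z)$ is $\mu$-integrable.  It is also lower
semicomputable, and so is finite at $\Omega$.  Thus
$T(z,\Omega)<\infty$ for $\nu$-almost all $z$, and these $z$ are tame.
\end{myproof}

For the next two lemmas, fix a computable probability measure $\nu$, a
horizon $g$, and a rational $\epsilon\in(0,1)$.  Say that a measure
$\rho$ is \emph{wrong at $w$} if $\rho(w),\nu(w)>0$ and
$\Delta_g(\rho,\nu\mid w)>\epsilon$.  For computable $\rho$ this
condition is computably enumerable (c.e.), uniformly in a program for
$\rho$.  Put $n_0=0$ and $n_{i+1}=g(n_i)$, and let
$I_i=\{n\mid n_i\leq n<n_{i+1}\}$.

\begin{lemma}\label{lem:moment}
For each $q\in(0,1)$ there is a constant $C$ such that for every
measure $\rho$,
\[ \sum_{i\in\nums}\int\max\left\{
\left(\frac{\rho(y\rs n)}{\nu(y\rs n)}\right)^{q}\;\colon\;
n\in I_i,\ \rho\mbox{ is wrong at }y\rs n\right\}d\nu(y)
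\leq C\rho(\lambda)^q, \]
where the maximum of the empty set is $0$.
\end{lemma}

\begin{myproof}
Draw $y$ from $\nu$.  Then $Z_n=\rho(y\rs n)/\nu(y\rs n)$ is a
nonnegative supermartingale, and by concavity so is $Y_n=Z_n^q$.
Suppose that $\rho$ is wrong at $w$, where $|w|=n$, and condition on
$y\rs n=w$.  Ville's inequality gives
\begin{equation}\label{eqn:sup}
\E\Bigl[\sup_{m\geq n}Y_m\Bigm|w\Bigr]\leq
Y_n\Bigl(1+\int_1^\infty x^{-1/q}\,dx\Bigr)=\frac{Y_n}{1-q}.
\end{equation}
Since $\rho$ is wrong at $w$, some set of extensions of $w$ of length
$g(n)$ has conditional probabilities $a$ under $\rho$ and $a'$ under
$\nu$ with $|a-a'|\geq\epsilon$.  By H\"older's inequality,
\[ \sum_{u\;\colon\;|wu|=g(n)}\rho(u\mid w)^q\nu(u\mid w)^{1-q}
\leq a^q(a')^{1-q}+(1-a)^q(1-a')^{1-q}. \]
The right side is continuous on $[0,1]^2$, and is less than $1$ when
$a\neq a'$ by the weighted arithmetic--geometric mean inequality.  By
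compactness it is at most $1-\kappa$, where $\kappa>0$ depends only on
$q$ and $\epsilon$.  Therefore
\begin{equation}\label{eqn:contract}
\E[Y_{g(n)}\mid w]\leq(1-\kappa)Y_n.
\end{equation}

Fix $i$, and let $A$ be the event that $\rho$ is wrong at $y\rs n$ for
some $n\in I_i$.  Let $\tau$ be the least such $n$ on $A$, and let
$\tau=n_{i+2}$ off $A$.  This is a bounded stopping time, and
$g(\tau)\leq n_{i+2}$ on $A$.  By (\ref{eqn:contract}) and optional
stopping,
\[ \E[Y_{n_{i+2}}]\leq\E[Y_\tau]-\kappa\,\E[Y_\tau1_A]
\leq\E[Y_{n_i}]-\kappa\,\E[Y_\tau1_A]. \]
By (\ref{eqn:sup}), the $i$th integral in the lemma is at most
\[ \frac{\E[Y_\tau1_A]}{1-q}\leq
\frac{\E[Y_{n_i}]-\E[Y_{n_{i+2}}]}{\kappa(1-q)}. \]
The sum over $i$ telescopes, and we may take $C=2/(\kappa(1-q))$.
\end{myproof}

\begin{lemma}\label{lem:wrong}
Let $p\geq1$, and let $\rho_0,\rho_1,\ldots$ be measures, not
necessarily constructive, with $\sum_c\rho_c(\lambda)^q<\infty$ for
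some $q\in(0,1/p)$.  Let $\map{b_c}{\strs}{\nonneg}$ be uniformly lower
semicomputable functions such that $b_c\leq\rho_c$, and such that
$b_c(w)=0$ unless $\rho_c$ is wrong at $w$.  Then for every tame
$\nu$-random $z$,
\[ \sum_cb_c(z\rs n)=o\bigl(2^{-p\beta(n)}\nu(z\rs n)\bigr). \]
\end{lemma}

\begin{myproof}
After increasing $q$ slightly we may assume it is rational.  Reading
$0/0$ as $0$, define
\[ W_i(y)=\sum_c\max_{n\in I_i}
\left(\frac{b_c(y\rs n)}{\nu(y\rs n)}\right)^q. \]
These functions are uniformly lower semicomputable, and $\sum_iW_i$ is
$\nu$-integrable by Lemma~\ref{lem:moment}.  Hence
$\sum_iW_i(z)<\infty$.  Since $n_{i+1}$ is computable from $i$, the
coding theorem gives
\[ W_i(z)=O(2^{-K^z(i)})=O(2^{-K^z(n_{i+1})}). \]
Choose $\gamma$ with $pq<\gamma<1$.  For large $i$ and $n\in I_i$,
Lemma~\ref{lem:tame} gives
$K^z(n_{i+1})\geq\gamma\beta(n_{i+1})\geq\gamma\beta(n)$.  As
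$x\mapsto x^q$ is subadditive,
\[ \sum_c\frac{b_c(z\rs n)}{\nu(z\rs n)}\leq W_i(z)^{1/q}
=O(2^{-\gamma\beta(n)/q})=o(2^{-p\beta(n)}). \]
This is the claimed bound.
\end{myproof}

The lemma applies equally to families indexed by a c.e.\ set, since we
can take $\rho_c=b_c=0$ outside that set.

\bigskip

We now define the components of $\xi$.  A \emph{model} is a pair
$(\pi,h)$, where $h$ is a horizon and $\pi$ is a positive probability
measure whose values are rational and exactly computable.  For each
$e\geq1$, run the $e$th program and read its output as giving, for
$n=0,1,2,\ldots$ in turn, a number $h_e(n)$ and rationals $\pi_e(w)$
for all $w$ of length $n$.  Say that $e$ \emph{reaches} $n$ if these
data appear for all lengths up to $n$ and are consistent with being a
model.  This relation is c.e.  Call $e$ \emph{total} if it reaches
every $n$.  Every model has a total index.  If $e$ is not total, we
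keep its values at the lengths it reaches, and extend $\pi_e$
arbitrarily to a positive probability measure.  These extensions are
used only in the analysis.

For a finite nonempty set $F$ of positive integers, let
\[ [F]=\sum_{e\in F}2^e,\qquad r(F)=\sum_{e\in F}2^{-e},\qquad
\pi_F=\frac1{r(F)}\sum_{e\in F}2^{-e}\pi_e. \]
The codes $[F]$ are distinct positive integers, and $0<r(F)<1$.  Let
$h_F(n)=\max_{e\in F}h_e(n)$, which is defined when all members of $F$
reach $n$.

Given such an $F$ and $t\in\nums$, put
\[ k=[F]+t+1\geq3,\qquad J=8k^3,\qquad m_0=t,\qquad
m_{j+1}=h_F(m_j)\quad(0\leq j\leq J). \]
The pair $(F,t)$ is \emph{admitted} if $m_{J+1}$ is defined and every
member of $F$ reaches it.  The set of admitted pairs is c.e.  For an
admitted pair let $L=m_J$.  For $|w|<m_{J+1}$, let $v(w)$ be the least
bit with $\pi_F(v(w)\mid w)\leq\frac12$.  Define a positive probability
measure $Q_{F,t}$ by its forecasts:
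\begin{itemize}
\item if $|w|\in\{m_0,\ldots,m_{J-1}\}$, then
$Q_{F,t}(v(w)\mid w)=\pi_F(v(w)\mid w)+1/k$, and the other bit receives
the remaining probability;
\item for all other $w$ with $|w|<m_{J+1}$, we have
$Q_{F,t}(b\mid w)=\pi_F(b\mid w)$ for both bits $b$;
\item if $|w|\geq m_{J+1}$, then $Q_{F,t}(b\mid w)=\frac12$ for both
bits $b$.
\end{itemize}
These measures are computable uniformly in the admitted pair.  We leave
the dependence of $k$ and $L$ on the pair implicit.  Note that
$\sum_{F,t}2^{-qk}<\infty$ for every $q>0$.

\begin{lemma}\label{lem:fade}
Let $(F,t)$ be admitted, and let $Q=Q_{F,t}$.
\begin{enumerate}
\item If $|w|\leq t$, then $Q(w)=\pi_F(w)$.
\item If $F$ contains a total index $e$ with $h_e=g$, and $|w|\leq L$,
then $g(|w|)\leq m_{J+1}$ and $\Delta_g(Q,\pi_F\mid w)\leq1/k$.
\item From $(F,t)$ one can compute a set $T_{F,t}\subseteq\two^L$ with
$\pi_F(T_{F,t})\leq2^{-k}$ and $Q(\two^L-T_{F,t})\leq2^{-k}$.
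\end{enumerate}
\end{lemma}

\begin{myproof}
Part (1) is immediate.  For (2), let $n=|w|$.  Then
$g(n)\leq g(L)\leq h_F(L)=m_{J+1}$.  If $j<J$ and $m_j\geq n$, then
$m_{j+1}\geq g(m_j)\geq g(n)$.  So the interval $[n,g(n))$ contains at
most one of $m_0,\ldots,m_{J-1}$.  The one-step forecasts of $Q$ and
$\pi_F$ differ by $1/k$ at that length and agree at all other lengths
in the interval.  The bound follows.

For (3), let $x\in\two^L$.  For $j<J$, let $\chi_j$ be $1$ if the bit of
$x$ following $x\rs m_j$ is $v(x\rs m_j)$, and $0$ otherwise.  Put
\[ S(x)=\sum_{j<J}\bigl(\chi_j-\pi_F(v(x\rs m_j)\mid x\rs m_j)\bigr),
\qquad T_{F,t}=\{x\in\two^L\mid S(x)\geq J/(2k)\}. \]
Under $\pi_F$, $S$ is a sum of $J$ martingale differences bounded by
$1$ in absolute value.  Under $Q$, so is $J/k-S$.  By Azuma's
inequality, both probabilities in (3) are at most
$\exp(-J/(8k^2))=\exp(-k)$.
\end{myproof}

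\begin{myproof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\delta$ is rational and at most $1$.  Define
\[ p(F)=1+\delta(1-r(F)),\qquad a_{F,t}=2^{-[F]}\,2^{-p(F)K(t)}, \]
so that $1<p(F)<1+\delta$.  (Ranking the sets $F$ by $r(F)$ is in the
spirit of Friedberg's $e$-states \cite{Friedberg}.)  Let
\begin{equation}\label{eqn:xi}
\xi=\sum_{(F,t)\ {\rm admitted}}a_{F,t}\,Q_{F,t}
\;+\;\sum_{N\in\nums}\frac{M^{(N)}}{(N+1)^3}.
\end{equation}
The terms are uniformly lower semicomputable positive measures, and
their total masses have a finite sum.  So $\xi$ is a positive
constructive measure.  The term with $N=|w|$ gives Property 3.

Fix a computable probability measure $\nu$ and a horizon $g$.  The
measure $\nu'=(\nu+\mu)/2$ is positive and computable.  For each $w$ we
can therefore compute positive rationals $\pi(0\mid w)$ and
$\pi(1\mid w)$ with sum $1$ such that
$\pi(b\mid w)\geq(1-2^{-|w|-2})\nu'(b\mid w)$.  The resulting measure
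satisfies $\pi\geq\nu'/2\geq\nu/4$.  Let $e_0$ be a total index of the
model $(\pi,g)$, and let $c_0=2^{-e_0-2}$.  Then
\begin{equation}\label{eqn:dom}
\pi_F\geq r(F)\,\pi_F\geq c_0\,\nu\qquad\mbox{whenever }e_0\in F.
\end{equation}

Let $\ell=e_0+1$, let $F^*$ be the set of all total indices
$e\leq\ell$, and let $p=p(F^*)$.  Every pair $(F^*,t)$ is admitted.
Given $w$, choose $t\geq|w|$ with $K(t)=\beta(|w|)$.  By
Lemma~\ref{lem:fade}(1) and (\ref{eqn:dom}),
\begin{equation}\label{eqn:floor}
\xi(w)\geq a_{F^*,t}\,\pi_{F^*}(w)\geq
c_0\,2^{-[F^*]}\,2^{-p\beta(|w|)}\,\nu(w).
\end{equation}
This proves Property 2.

For Property 1, fix also a tame $\nu$-random $z$ and a rational
$\epsilon\in(0,1)$.  The word ``wrong'' refers to these $\nu$, $g$ and
$\epsilon$.  Call a quantity depending on $n$ \emph{negligible} if it is
$o(2^{-p\beta(n)}\nu(z\rs n))$.  By (\ref{eqn:floor}), a negligible
quantity is $o(\xi(z\rs n))$.

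Call an admitted pair $(F,t)$ \emph{informed} if
\[ e_0\in F,\qquad k\geq1/\epsilon,\qquad\mbox{and}\qquad
z\rs L\notin T_{F,t}, \]
and call the other admitted pairs \emph{uninformed}.  If an admitted
pair has $e_0\in F$, then $\nu(T_{F,t})\leq2^{-k}/c_0$ by
(\ref{eqn:dom}) and Lemma~\ref{lem:fade}(3).  The number of such pairs
with $y\rs L\in T_{F,t}$ is thus a $\nu$-integrable, lower
semicomputable function of $y$, and so is finite at $z$.  Also, only
finitely many pairs have $k<1/\epsilon$.  Hence all but finitely many
admitted pairs with $e_0\in F$ are informed.  In particular, the
informed pairs and the uninformed pairs both form c.e.\ sets, with no
need for $z$ as an oracle.

At time $n$ we divide the terms of (\ref{eqn:xi}) into four groups.

\medskip\noindent\emph{Uninformed pairs.}
Let $B_1(n)$ be the sum of $a_{F,t}Q_{F,t}(z\rs n)$ over the uninformed
pairs for which $Q_{F,t}$ is wrong at $z\rs n$.  Put
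$q=1/(p+\delta2^{-\ell})$, which is less than $1/p$.  We claim that
$\sum a_{F,t}^q<\infty$, where the sum is over all uninformed pairs.

We may ignore the finitely many with $e_0\in F$.  Let $t_0$ bound the
lengths reached by the nontotal indices $e\leq\ell$.  If $F$ contains
one of these indices and $(F,t)$ is admitted, then $t\leq t_0$.  Such
pairs contribute at most $(t_0+1)\sum_F2^{-q[F]}<\infty$.  For every
remaining pair we have $F\cap[1,\ell]\subseteq F^*-\{e_0\}$, so
\[ r(F)\leq r(F^*)-2^{-e_0}+2^{-\ell}=r(F^*)-2^{-\ell}. \]
Thus $p(F)\geq p+\delta2^{-\ell}=1/q$, and
$a_{F,t}^q\leq2^{-q[F]}2^{-K(t)}$.  This is summable, which proves the
claim.

Now apply Lemma~\ref{lem:wrong} to the measures $a_{F,t}Q_{F,t}$, with
$b_{F,t}(w)=a_{F,t}Q_{F,t}(w)$ if $Q_{F,t}$ is wrong at $w$, and
$b_{F,t}(w)=0$ otherwise.  It shows that $B_1(n)$ is negligible.

\medskip\noindent\emph{Informed pairs with $L<n$.}
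Let $B_2(n)$ be the sum of $a_{F,t}Q_{F,t}(z\rs n)$ over those of these
pairs for which $Q_{F,t}$ is wrong at $z\rs n$.  For each informed pair,
let $Q'_{F,t}$ be the restriction of $Q_{F,t}$ to the sequences having
no prefix in $T_{F,t}$.  Its total mass is at most $2^{-k}$, so the
$q$th powers of these masses are summable for every $q>0$.  Let
$b_{F,t}(w)=Q_{F,t}(w)$ if $|w|>L$, $w\rs L\notin T_{F,t}$, and
$Q_{F,t}$ is wrong at $w$.  Let $b_{F,t}(w)=0$ otherwise.  In the first
case $Q'_{F,t}$ agrees with $Q_{F,t}$ on $w$ and all its extensions, so
it too is wrong at $w$.  Lemma~\ref{lem:wrong}, applied to the measures
$Q'_{F,t}$, shows that $\sum b_{F,t}(z\rs n)$ is negligible.  Since
$a_{F,t}\leq1$, and $z\rs L\notin T_{F,t}$ for informed pairs, this sum
bounds $B_2(n)$.

\medskip\noindent\emph{Truncations of $M$.}
Let $B_3(n)$ be the sum of $(N+1)^{-3}M^{(N)}(z\rs n)$ over the $N$ for
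which $M^{(N)}$ is wrong at $z\rs n$.  The terms with $N>n$ total
$O(n^{-2}M(z\rs n))=O(n^{-2}\nu(z\rs n))$.  This is negligible because
$\beta(n)=O(\log\log n)$.  If $N\leq|w|$, then $M^{(N)}$ is wrong at $w$
iff $\mu$ is, and this is a c.e.\ condition.  Let
$b_N(w)=(N+1)^{-3}M^{(N)}(w)$ if $N\leq|w|$ and $\mu$ is wrong at $w$,
and let $b_N(w)=0$ otherwise.  Since $p<2$, Lemma~\ref{lem:wrong}
applies to the measures $(N+1)^{-3}M^{(N)}$ with $q=2/5$.  So $B_3(n)$
is negligible.

\medskip\noindent\emph{Informed pairs with $L\geq n$.}
We show that for large $n$ all of these make good forecasts.  Let
$b_e(w)=2^{-e}\pi_e(w)$ if $e$ reaches $g(|w|)$ and $\pi_e$ is wrong at
$w$, and let $b_e(w)=0$ otherwise.  These functions depend only on
values that the programs actually produce, so they are uniformly lower
semicomputable.  By Lemma~\ref{lem:wrong}, applied to the measures
$2^{-e}\pi_e$, there is an $n^*$ such that
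\[ \sum_eb_e(z\rs n)\leq\epsilon\,c_0\,\nu(z\rs n)
\qquad\mbox{for all }n\geq n^*. \]
Let $n\geq n^*$, let $w=z\rs n$, and let $(F,t)$ be informed with
$L\geq n$.  By Lemma~\ref{lem:fade}(2), every member of $F$ reaches
$g(n)$.  So (\ref{eqn:convex}) and (\ref{eqn:dom}) give
\[ \Delta_g(\pi_F,\nu\mid w)\leq
\epsilon+\frac{\sum_eb_e(w)}{r(F)\pi_F(w)}\leq2\epsilon. \]
Using Lemma~\ref{lem:fade}(2) again, we get
$\Delta_g(Q_{F,t},\nu\mid w)\leq2\epsilon+1/k\leq3\epsilon$.

\medskip

Thus for $n\geq n^*$, each term of (\ref{eqn:xi}) either has distance
at most $3\epsilon$ from $\nu$ at $z\rs n$, or is counted in $B_1(n)$,
$B_2(n)$ or $B_3(n)$.  By (\ref{eqn:convex}),
\[ \Delta_g(\xi,\nu\mid z\rs n)\leq
3\epsilon+\frac{B_1(n)+B_2(n)+B_3(n)}{\xi(z\rs n)}=3\epsilon+o(1). \]
Since $\epsilon$ was arbitrary, the distance tends to $0$.  Finally,
$\nu$-almost every sequence is $\nu$-random, and is tame by
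Lemma~\ref{lem:tame}(3).
\end{myproof}

\noindent{\bf Remark.}  Dividing $\xi$ by the single number
$\xi(\lambda)$ gives a probability measure with the same forecasts.
That number is not computable, since otherwise $\xi$ would be
computable and Putnam's argument would apply.  As with $M$, the
forecasts are ratios of lower semicomputable quantities, and we do not
claim that they are themselves semicomputable.

\begin{corollary}
Let $\sigma$ be a positive computable probability measure, and let
$s\geq0$ be computable.  Then $d(w)=\xi(w)/\sigma(w)^s$ is a
constructive $\sigma$-$s$-gale.  For every computable probability
measure $\nu$ and $\nu$-almost every $z$, the share of its capital that
$d$ stakes on a bit $b$ after $z\rs n$ is $\nu(b\mid z\rs n)+o(1)$.  If
$\sigma$ is well-balanced, then also $d_0=O(d)$ for every constructive
$\sigma$-$s_0$-supergale $d_0$ with $s_0<s$.
\end{corollary}

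\begin{myproof}
The statement about stakes is Property 1 with $g(n)=n+1$.  For the
last statement, take a rational $s_1$ with $s_0<s_1<s$.  Then $d_0$ is
also a $\sigma$-$s_1$-supergale, so $d_0\sigma^{s_1}=O(M)$.  By
Property 3, $d_0(w)/d(w)=O((|w|+1)^3\sigma(w)^{s-s_1})$, which is
bounded when $\sigma$ is well-balanced.
\end{myproof}

The last statement of the corollary recovers the main theorem of
\cite{Fenner}.  Property 1 can also be stated without mention of
horizons.

\begin{corollary}
Let $\map{\phi_n}{\seqs}{[0,1]}$ be uniformly computable functions, let
$\nu$ be a computable probability measure, and let $z$ be tame and
$\nu$-random.  Then
\[ \E_\xi[\phi_n\mid z\rs n]-\E_\nu[\phi_n\mid z\rs n]\rightarrow0. \]
\end{corollary}

\begin{myproof}
By compactness there is a horizon $g$ such that $\phi_n(y)$ is
determined to within $2^{-n}$ by $y\rs g(n)$.  The difference is then at
most $\Delta_g(\xi,\nu\mid z\rs n)+2^{1-n}$ in absolute value.
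\end{myproof}

\section{Lower Bounds}

A measure that dominates $\nu$ up to a constant factor has two
properties that we have not claimed for $\xi$.  By the theorem of
Blackwell and Dubins \cite{BD}, its forecasts of the entire infinite
future converge to those of $\nu$ in total variation, $\nu$-almost
surely.  Its expected cumulative error is also bounded.  To state the
second property, define the \emph{regret} of a measure $\rho$ by
\[ R_n(\nu,\rho)=\sum_{w\in\two^n}\nu(w)\log\frac{\nu(w)}{\rho(w)}. \]
By the chain rule, $R_n(\nu,\rho)+\log\rho(\lambda)$ is the expected sum
of the Kullback--Leibler errors of the first $n$ forecasts of $\rho$.
Property 2 gives
\[ R_n(\nu,\xi)\leq(1+\delta)\beta(n)+O(1) \]
for every computable probability measure $\nu$.  The next theorem, a
quantitative form of the usual diagonal argument, shows that no
constructive measure does essentially better.

\begin{theorem}\label{thm:lower}
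Let $\rho$ be a constructive measure, and let $\theta\in(\frac12,1]$ be
rational.  There is a computable probability measure $\nu$, all of
whose one-step forecasts are $\theta$ or $1-\theta$, such that $\nu$
and $\rho$ are mutually singular and
\[ R_n(\nu,\rho)\geq(1-o(1))\,\beta(n). \]
\end{theorem}

\begin{myproof}
It suffices to prove this for $\rho+\mu$, so assume that $\rho$ is
positive.  Let $\alpha=\rho(\lambda)$, and let $\alpha_i$ be a
computable nondecreasing sequence of rationals with limit $\alpha$.
For each $i$, search for positive rationals $\rho_i(w)<\rho(w)$, one for
each $w$ of length $(i+1)^2$, whose sum exceeds $\alpha_i-2^{-i}$.  The
search ends because $\rho$ is additive.  Extend $\rho_i$ additively to
shorter strings.  For $i^2\leq|w|<(i+1)^2$, let $v(w)$ be the least bit
with $\rho_i(v(w)\mid w)\leq\frac12$.  Define $\nu$ by giving the bit
$v(w)$ probability $\theta$ after each $w$.

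Let $E_i$ be the set of $y\in\seqs$ in which $y\rs n$ is followed by
$v(y\rs n)$ for at least a fraction $\frac12(\theta+\frac12)$ of the
$2i+1$ lengths $n\in[i^2,(i+1)^2)$.  Apply Azuma's inequality to $\nu$
and to $\rho_i/\rho_i(\lambda)$.  It gives a constant $c>0$ with
$\nu(E_i)\geq1-2^{-ci}$ and $\rho_i(E_i)\leq\alpha2^{-ci}$.  At length
$(i+1)^2$, the difference $\rho-\rho_i$ is nonnegative and has total
mass at most $\alpha-\alpha_i+2^{-i}$.  So by Lemma~\ref{lem:tame}(1),
and because $\beta(i)=o(i)$,
\[ \rho(E_i)\leq\alpha2^{-ci}+(\alpha-\alpha_i)+2^{-i}
\leq2^{-(1-o(1))\beta(i)}. \]
The set of sequences that lie in all but finitely many $E_i$ therefore
has $\nu$-measure one and $\rho$-measure zero.

For $(i+1)^2\leq n<(i+2)^2$, the log-sum inequality applied to $E_i$
and its complement gives
\[ R_n(\nu,\rho)\geq\nu(E_i)\log\frac1{\rho(E_i)}-O(1)
\geq(1-o(1))\,\beta(i). \]
Since $\beta(n)\leq\beta((i+2)^2)\leq\beta(i)+O(1)$, the theorem
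follows.
\end{myproof}

For $\theta<1$ the source $\nu$ is well-balanced, and for $\theta=1$ it
is concentrated on one computable sequence.  By singularity, the
forecasts of $\rho$ and $\nu$ for the infinite future are at distance
$1$ whenever both are defined.  So Property 1 cannot be extended from
computable horizons to an infinite one.

Finally, we show that truncation alone, which suffices for dimension,
does not suffice for prediction under any choice of weights.

\begin{proposition}
Let $a_N>0$ be summable, let $\zeta=\sum_Na_NM^{(N)}$, and let $\nu$ be
the coin-tossing measure with $\nu(1\mid w)=\frac23$ for all $w$.  For
$\nu$-almost every $z$, the forecasts $\zeta(1\mid z\rs n)$ have
$\frac12$ as a limit point.
\end{proposition}

\begin{myproof}
Let $V_n=\sum_{N>n}a_N$, let $\eta=\sum_Na_N\nu^{(N)}$, and put
$H(w)=\eta(w)/(V_{|w|}\nu(w))$.  Then $H\geq1$.  We first show that $H$
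is unbounded along $\nu$-almost every sequence.

Fix $C\geq1$ and $w$ with $H(w)\leq C$, and let $U$ be the set of
minimal extensions $u$ of $w$ with $H(u)>C$.  The strings of length $n$
with $H\leq C$ have total $\eta$-mass at most $CV_n$, which tends to
$0$.  Hence $\eta(w)=\sum_{u\in U}\eta(u)$.  If $u\in U$ and $u'$ is $u$
with its last bit removed, then
\[ \eta(u)\leq\eta(u')\leq CV_{|w|}\nu(u')\leq3CV_{|w|}\nu(u). \]
Since $\eta(w)\geq V_{|w|}\nu(w)$, we get
$\sum_{u\in U}\nu(u)\geq\nu(w)/(3C)$.  So the event that $H$ never
exceeds $C$ has conditional $\nu$-probability at most $1-1/(3C)$ given
any string.  By L\'evy's zero-one law it is null.

Now let $z$ be $\nu$-random with $H$ unbounded along it, and let
$w=z\rs n$.  Because $\nu=O(M)$, the terms of $\zeta(w)$ with $N\leq n$
total at least a positive constant times $(H(w)-1)V_n\nu(w)$.  All of
them forecast $\frac12$.  The other terms total at most
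$V_nM(w)=O(V_n\nu(w))$.  So the forecast of $\zeta$ tends to $\frac12$
along any subsequence on which $H$ tends to infinity.
\end{myproof}

\section{Further Research}

Tameness enters our proof only through Lemma~\ref{lem:wrong}.  It
prevents the data from locating busy beaver times, at which the mass of
the informed components has become very small.  The semimeasure of
\cite{HutterMuchnik} needs no such condition.  Is there a constructive
measure whose forecasts converge on every $\nu$-random sequence, for
every computable $\nu$?  One might try to let the lifetime of a
component depend on the data.

Our sources are total.  A probabilistic machine that may stop printing
can also generate infinite sequences with positive probability.  Such a
machine can wait until a set $T_{F,t}$ has been chosen and then steer
its output into that set, so our argument does not cover it.  Is there
a constructive measure whose forecasts agree asymptotically with those
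of $M$ on almost every infinite output of every such machine?

\end{document}
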